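# Unequal hyperplane partitions of N points in k dimensions: the Eckhoff–Linhart–Welzl conjecture in asymptotic form

Claude

*Autonomous unpublished manuscript*

*Abstract.* For any distribution on $E_k$ that gives no mass to hyperplanes, we bound sharply the probability that the hyperplane through $k$ independent sample points cuts off mass at most $\alpha<\frac12$. The moment curve is extremal for every $k$ and $\alpha$. For $N$ points in general position in fixed dimension, the Eckhoff–Linhart–Welzl conjecture follows up to a factor $1+O(1/N)$ for $(\le r)$-facets and up to a factor $1+O(1/r)$ for $(\le r)$-sets.

**1.** Hyperplanes divide a set of $N$ points in general position in $E_k$ in exactly
$$\nu_k(N)=\sum_{i=0}^k\binom{N-1}{i}$$
ways, the trivial division included. Harding (1) proved this with a view to Cluster Analysis. He observed that the way the total is shared among the types $(r,N-r)$ varies with the configuration. Of the 11 partitions of five points in $E_2$, for instance, three, four or five are of type $(1,4)$.

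Since the total is fixed, the types form a frequency distribution, and we may ask how far it can lean towards unequal parts. There is a question for populations and one for finite sets.

(i) How large can the probability be that the hyperplane through $k$ random members of a population cuts off a proportion at most $\alpha$ of it?

(ii) How many of the $\nu_k(N)$ partitions can have a part with at most $r$ points? How many hyperplanes through $k$ of the points can have at most $r$ points on one side?

The conjecture of Eckhoff (2), Linhart (3) and Welzl (4) is that, for $r$ below the middle level, the numbers in (ii) are largest for points on the moment curve $(z,z^2,\dots,z^k)$. We answer (i) exactly. We answer (ii) up to a factor tending to 1, for each fixed $k$.

It is convenient to replace a point $x$ by the vector $(1,x)$, and then to allow arbitrary vectors. A *$k$-configuration* is a family $V=(v_p)_{p\in I}$ of $N\ge k+1$ vectors in $\mathbb R^{k+1}$, any $k+1$ of them independent. This also covers Harding's partitions by hyperplanes containing a given $j$-plane in general position, since factoring out that plane gives a $(k-j-1)$-configuration.

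A non-zero linear functional $\xi$ splits $I$ into the sets $(Z,P,M)$ on which $\xi(v_p)$ is zero, positive and negative. We call this triple a *cell* if $Z$ is empty and a *vertex* if $|Z|=k$. Its *level* is $|M|$. There are $2\nu_k(N)$ cells and $2\binom Nk$ vertices. Write $e_r(V)$ for the number of vertices of level $r$. Write $e_{\le r}(V)$ and $a_{\le r}(V)$ for the numbers of vertices and of cells of level at most $r$.

Deleting $v_p$ gives a configuration $V\setminus p$, whose vertices correspond to those of $V$ with $p\notin Z$. Factoring out $v_p$ gives a $(k-1)$-configuration $V/p$, whose vertices correspond to those with $p\in Z$.

**2.** For $k\ge1$ put $m=\lfloor (k-1)/2\rfloor$ and $m'=k-1-m$. For $0\le\alpha\le\frac12$ let
$$
\begin{aligned}
H_k(\alpha)&=\frac{k!}{m!\,m'!}\int_0^\alpha\big[u^m(1-u)^{m'}+u^{m'}(1-u)^m\big]\,du\\
&=2\sum_{j=0}^m\binom{2m+1}{j}\alpha^{2m+1-j}(1-\alpha)^j .
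\end{aligned}\tag{A}
$$
Thus $H_1=H_2=2\alpha$ and $H_3=H_4=6\alpha^2-4\alpha^3$. This function settles Question (i).

**Theorem 1.** *Let $k\ge1$, and let $\mu$ be a Borel probability measure on $\mathbb R^{k+1}$ giving no mass to any linear hyperplane. Let $W$ be the smaller of the masses on the two sides of the hyperplane spanned by $k$ independent vectors of law $\mu$. Then*
$$\Pr(W\le\alpha)\le H_k(\alpha)\qquad(0\le\alpha<\tfrac12).$$
*In particular this holds for the hyperplane through $k$ random points of any distribution on $E_k$ giving no mass to hyperplanes. Equality holds for all $\alpha$ for every atomless distribution on the moment curve.*

The proof rests on the following statement, established in §§3–5.

**Proposition.** *To each $k$-configuration $V$ and each integer $r\ge0$ with*
$$l:=N-k-1-r\ \ge\ \max(r,1)$$
*one can attach an integer $\kappa_r(V)\ge0$ with these properties.*

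(a) *If $k=2m+1$, then*
$$e_{\le r}(V)\le2\sum_{j=0}^m\binom{l+j}{j}\binom{r+k-j}{k-j}+2\kappa_r(V).$$

(b) *If $k\ge1$ and $l>r\ge1$, then $\kappa_r(V)\le\kappa_r(V\setminus p)+\kappa_r(V/p)$ for every $p$.*

(c) *If $k\ge1$ and $l=r$, then $\kappa_r(V)\le k4^k\,e_r(V)$.*

(d) *If $k=0$, then $\kappa_r(V)=0$.*

*Proof of Theorem 1.* The hyperplane through $k$ points of the moment curve has the $k+1$ resulting arcs alternately on its two sides. So the mass of one side is a sum of $m+1$ of the $k+1$ spacings of a uniform sample. It has the beta distribution with parameters $m+1$ and $m'+1$, which gives equality.

If $k$ is even, condition on the last vector and factor it out. This leaves $W$ unchanged, and $H_k=H_{k-1}$. We may therefore suppose $k=2m+1$.

Fix $\alpha<\alpha'<\frac12$. Let $V$ consist of $N$ independent vectors of law $\mu$, put $r=\lfloor\alpha'N\rfloor$, and let $N\to\infty$. Almost surely $V$ is a $k$-configuration.

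Apply (b) repeatedly, taking the indices in a fixed order and stopping when $l=r$ or the dimension is 0. Deletion lowers $l$ by one, while factoring out leaves $l$ unchanged. Hence at most $N^i$ of the final configurations have dimension $k-i$.

A final configuration of dimension $k-i\ge1$ has at most $2N^{k-i}$ vertices. Each vertex lies on a hyperplane spanned by $k$ of the original vectors. Given these, its level counts how many of $2r+1$ further independent vectors fall on a given side. The level equals $r$ with probability at most $\binom{2r+1}{r}4^{-r}=O(r^{-1/2})$. So (c) and (d) give
$$\mathbb E\,\kappa_r(V)=O(N^{k-1/2}).$$

Now $\mathbb E\,e_{\le r}(V)/\binom Nk$ is the probability that the hyperplane spanned by the first $k$ vectors has at most $r$ of the others on one of its sides. By the law of large numbers its lower limit is at least $\Pr(W\le\alpha)$. By (a) its upper limit is at most $H_k(\alpha')$. Let $\alpha'$ decrease to $\alpha$. ∎

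**3.** We now define $\kappa_r$. Take independent indeterminates $t_p,\gamma_p$ $(p\in I)$ over the field of two elements, and let $K$ be the field they generate. All the algebra in §§3–5 is over $K$, so signs may be ignored.

For $A\subseteq I$ put
$$\pi_A(z)=\prod_{p\in A}(z+t_p),\qquad\Delta(A)=\prod_{\{p,q\}\subseteq A}(t_p+t_q).$$
An exponent $A$ denotes a product over $A$. Thus $\gamma^A=\prod_{p\in A}\gamma_p$, and $\phi^A=\prod_{p\in A}\phi(t_p)$ for a polynomial $\phi$.

Let $\mathcal P_n$ be the space of polynomials in $z$ of degree at most $n$. The space $S=\mathcal P_l\oplus\mathcal P_r$ of pairs $(x,\eta)$ has dimension $l+r+2$. On it we have the linear forms
$$X_p=x(t_p),\qquad Y_p=x(t_p)+\gamma_p\,\eta(t_p),$$
and the resultant $\mathcal R=\operatorname{Res}(x,\eta)$. Resultants are always taken with the formal degrees, here $l$ and $r$.

The *cross product* of $l+r+1$ linear forms on $S$ is the point $s$ such that, for every linear form $\ell$, the value $\ell(s)$ is the determinant of those forms and $\ell$ in the monomial basis.

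Let $v=(Z,P,M)$ be any splitting of $I$ with $|Z|=k$, not necessarily a vertex. Then $|P|+|M|=l+r+1$. Call $v$ *high* if $|M|>r$, or equivalently $|P|\le l$. In that case let $s_v$ be the cross product of the forms $X_p$ $(p\in P)$ and $Y_p$ $(p\in M)$.

**Lemma 1.** *If $v$ is high, then $\mathcal R$, the $X_p$ with $p\notin P$, and the $Y_p$ with $p\notin M$ are all non-zero at $s_v$.*

*Proof.* These values are polynomials in the $\gamma_p$, so one specialization suffices. Put $\gamma_p=\pi_P(t_p)/t_p^r$ for $p\in M$, leaving the others indeterminate. The pair $(\pi_P,z^r)$ annuls the defining forms and has the stated non-vanishing properties.

If $(x,\eta)$ also annuls the defining forms, then $xz^r+\pi_P\eta$ has degree at most $l+r$ and vanishes at $t_p$ for all $p\in P\cup M$. It is therefore zero, and $(x,\eta)$ is a multiple of $(\pi_P,z^r)$. So the defining forms are independent, and their cross product is a non-zero multiple of $(\pi_P,z^r)$. ∎

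Define $\kappa_r(V)$ to be the dimension of the space of forms of degree $k$ on $S$ that vanish at $s_v$ for every high vertex $v$ of $V$.

*Proof of* (d). The levels of the two vertices sum to $l+r+1\ge2r+1$, so one of them is high. A constant vanishing there is zero. ∎

*Proof of* (b). Specialize $\gamma_p$ to 0, so that $Y_p=X_p$. The dimension of the space of forms vanishing at the $s_v$ cannot decrease.

On the hyperplane $X_p=0$ write $x=(z+t_p)x'$. This identifies the hyperplane with $\mathcal P_{l-1}\oplus\mathcal P_r$. For $q\ne p$ the forms $X_q,Y_q$ become non-zero multiples of those belonging to $V\setminus p$, with the independent indeterminates $\gamma_q/(t_q+t_p)$ in place of $\gamma_q$.

Every high vertex of $V\setminus p$ comes from a high vertex $v$ of $V$ with $p\notin Z$, and the specialized $s_v$ is a non-zero multiple of its point. So the restrictions of our forms to the hyperplane span a space of dimension at most $\kappa_r(V\setminus p)$.

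A form with zero restriction is $X_pG$, with $G$ of degree $k-1$. The points $s_v$ with $p\in Z$ do not involve $\gamma_p$ and are exactly the points belonging to $V/p$. By Lemma 1, $X_p$ is non-zero at them. Thus $G$ lies in a space of dimension $\kappa_r(V/p)$. ∎

**4.** Regard a splitting $(Z,P,M)$ as the face of the cube $[-1,1]^I$ on which the coordinates in $P$ are $1$, those in $M$ are $-1$, and those in $Z$ are free. We use chains modulo 2, so
$$\partial(B,P,M)=\sum_{p\in B}\big[(B-p,\,P+p,\,M)+(B-p,\,P,\,M+p)\big].$$
Let $[V]$ be the sum of the vertices of $V$, regarded as $k$-faces. The linear map from the cube onto the zonotope $\sum_p[-v_p,v_p]$ carries the union of these faces homeomorphically onto the boundary of the zonotope.

Give each $v_p$ a generic extra coordinate, obtaining a $(k+1)$-configuration $\hat V$. Let $C$ be the sum of those vertices of $\hat V$ whose functional has positive last coefficient. These are the upper facets of the zonotope of $\hat V$, and they project to a tiling of the zonotope of $V$. So $C$ contains one face from each antipodal pair in $[\hat V]$, and $\partial C=[V]$. In particular
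$$c([V])=(\delta c)(C)\tag{B}$$
for every $k$-cochain $c$, where $\delta$ is the coboundary.

For a form $F$ of bidegree $(k,k)$ in $(x,\eta)$ put
$$\Phi(F)=\sum_{(B,P,M)\in C,\ |M|=r}\Delta(B)\,F(\pi_P,\pi_M).$$
For a high splitting $v=(Z,P,M)$ put
$$c_v=\frac{\mathcal R}{X^{I\setminus P}\,Y^{I\setminus M}}(s_v).$$
By Lemma 1 this is defined and non-zero.

**Lemma 2.** *Let $F$ be a form of degree $2k$ on $S$, each of whose monomials has degree at least $k$ in $x$. Let $F_0$ be its part of bidegree $(k,k)$. Then*
$$\sum_{v\ \text{high vertex of}\ V}c_vF(s_v)=\frac{\Phi(F_0)}{\gamma^I\Delta(I)}.\tag{C}$$

*Proof.* Let $c$ be the cochain equal to $c_vF(s_v)$ on every high $k$-face of the cube, and to 0 on the other $k$-faces. We compute $\delta c$ on a $(k+1)$-face $(B,P,M)$. Here $|P|+|M|=l+r$. If $|P|>l$, none of its facets is high and the value is 0.

Suppose $|P|\le l$. The facets $(B-p,P,M+p)$ are high. By Lemma 1 the equations $X_q=0$ $(q\in P)$ and $Y_q=0$ $(q\in M)$ define a two-dimensional subspace $S'$.

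We claim that $\mathcal R/(X^MY^P)$ is constant on $S'$. On $S'$ we have $X^MY^P=\gamma^{P\cup M}\eta^{P\cup M}$. Take a basis $(x_1,\eta_1),(x_2,\eta_2)$ whose first member is the point of one of the high facets. Counting zeros gives
$$x_1\eta_2+x_2\eta_1=\varepsilon\,\pi_{P\cup M}$$
for a scalar $\varepsilon$. Since $\operatorname{Res}(x_1,\eta_1)\ne0$, the equation $\varepsilon=0$ would make the basis vectors proportional. So $\varepsilon\ne0$.

For $(x,\eta)=a(x_1,\eta_1)+b(x_2,\eta_2)$ we have $x\eta_2+x_2\eta=a\varepsilon\pi_{P\cup M}$. Taking the resultant of both sides with $\eta$ gives
$$\mathcal R\cdot a^r\operatorname{Res}(\eta_1,\eta_2)=(a\varepsilon)^r\,\eta^{P\cup M}.$$
The right side is not identically zero, by Lemma 1. This proves the claim.

For a linear form $\ell$, let $s(\ell)\in S'$ be the cross product of $\ell$ with the forms defining $S'$. Suppose $\ell_1,\dots,\ell_n$ are pairwise independent on $S'$ and $G$ is a form of degree $n-2$ on $S'$. Lagrange's interpolation identity, in homogeneous form, says that
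$$\sum_{i=1}^n\frac{G}{\prod_{i'\ne i}\ell_{i'}}\big(s(\ell_i)\big)=0.\tag{D}$$

If $|P|<l$, all $2k+2$ facets are high. By Lemma 1 the forms $X_p,Y_p$ $(p\in B)$ are pairwise independent on $S'$. The claim and (D), with $G=F$, give $\delta c(B,P,M)=0$.

If $|P|=l$, then $|M|=r$, and only the facets $(B-p,P,M+p)$ are high. Let $\tau$ be the coefficient of $z^l$ in $x$. On $S'$ we have $x=\tau\pi_P$ and $\mathcal R=\tau^r\eta^P$, and $F$ is divisible by $\tau^k$. Hence on $S'$
$$\frac{F\,\mathcal R}{X^{B\cup M}\,Y^{B\cup P}}=\frac1{\gamma^P\,\pi_P^{\,M\cup B}}\cdot\frac{F/\tau^k}{\tau\,Y^B}.$$
The forms $\tau$ and $Y_p$ $(p\in B)$ are pairwise independent on $S'$, again by Lemma 1. So (D) gives
$$\delta c(B,P,M)=\frac1{\gamma^P\,\pi_P^{\,M\cup B}}\cdot\frac{F/\tau^k}{Y^B}\big(s(\tau)\big).$$

The determinant defining $s(\tau)$ is block triangular with Vandermonde blocks. It gives $s(\tau)=(0,\lambda\pi_M)$, where $\lambda=\gamma^M\Delta(P)\Delta(M)$. At this point
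$$F/\tau^k=\lambda^kF_0(\pi_P,\pi_M),\qquad Y^B=\lambda^{k+1}\gamma^B\pi_M^{\,B}.$$
Therefore
$$\delta c(B,P,M)=\frac{F_0(\pi_P,\pi_M)}{\gamma^I\Delta(P)\Delta(M)\,\pi_P^{\,M\cup B}\,\pi_M^{\,B}}=\frac{\Delta(B)\,F_0(\pi_P,\pi_M)}{\gamma^I\Delta(I)}.$$
Now apply (B). ∎

*Proof of* (a). The forms of degree $k$ on $S$ make up a space of dimension $\binom Nk$. Let $J$ be the subspace spanned by the monomials of degree at least $m+1$ in $x$. Then
$$\dim J=\binom Nk-\sum_{j=0}^m\binom{l+j}{j}\binom{r+k-j}{k-j}.$$
If $G,G'\in J$, every monomial of $GG'$ has degree at least $k+1$ in $x$. So (C) gives
$$\sum_vc_v\,G(s_v)\,G'(s_v)=0.$$
Evaluation at the high vertices thus maps $J$ onto a totally isotropic subspace for a non-degenerate bilinear form. This subspace has dimension at least $\dim J-\kappa_r(V)$, and at most half the number of high vertices. That is,
$$2\binom Nk-e_{\le r}(V)\ \ge\ 2\big(\dim J-\kappa_r(V)\big).\qquad∎$$

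**5.** It remains to prove (c). Throughout this section $k\ge1$ and $l=r\ge1$, so $N=k+1+2r$. Write $F^*(x,\eta)=F(\eta,x)$.

**Lemma 3.** *Let $u$ be a form of bidegree $(j,k-j)$. If $\Phi(uu^*)=0$, then $u(x,x)=0$ identically.*

*Proof.* Put $\omega_p=1/\prod_{q\ne p}(t_p+t_q)$. We shall show that
$$\Phi(uu^*)=\Delta(I)\sum_{|A|=r}t^A\,\big(\Delta(A)^2\,\omega^A\,u(\pi_A,\pi_A)\big)^2.\tag{E}$$
This suffices. The monomials $t^A$ are linearly independent over the subfield of squares of $K$, so the hypothesis gives $u(\pi_A,\pi_A)=0$ for every $A$. For monic $x$, the value $u(x,x)$ is a polynomial of degree at most $k$ in each of the $r$ roots of $x$. It vanishes whenever the roots are distinct $t_p$'s. As $N-r+1>k$, it vanishes identically.

To prove (E), associate with a form $F$ of bidegree $(k,k)$ the $(k+1)$-cochain $c_F$ equal to $\Delta(B)F(\pi_P,\pi_M)$ when $|P|=|M|=r$, and to 0 otherwise. Thus $\Phi(F)=c_F(C)$.

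This cochain is a cocycle. On a $(k+2)$-face $(D,P,M)$ with $|P|=r-1$ and $|M|=r$, its coboundary is
$$\sum_{p\in D}\Delta(D-p)\,F\big((z+t_p)\pi_P,\ \pi_M\big).$$
This is a determinant with rows $1,t_p,\dots,t_p^k$ and one further row that is a polynomial of degree at most $k$ in $t_p$. So it vanishes. The case $|P|=r$, $|M|=r-1$ is alike, and the other cases are trivial.

Since the cube is acyclic,
$$\Phi(F+F^*)=c_F([\hat V])=0.$$
It follows that $u\mapsto\Phi(uu^*)$ is additive. So is the right side of (E), and both sides are multiplied by $\lambda^2$ when $u$ is multiplied by $\lambda$. It is therefore enough to treat the forms
$$u=\prod_{i=1}^jx(z_i)\prod_{i=1}^{k-j}\eta(w_i)\qquad(z_i,w_i\in K),$$
which span all forms of this bidegree. For such a form $uu^*(\pi_P,\pi_M)=\theta^{P\cup M}$, where $\theta(z)=\prod(z+z_i)\prod(z+w_i)$ has degree $k$.

The cocycle $c_{uu^*}$ is invariant under the antipodal map. It descends to the quotient $\mathbb{RP}^{N-1}$ of the boundary of the cube. The faces of $[\hat V]$ form an antipodally symmetric $(k+1)$-sphere. An odd map of spheres induces a non-zero map on the top homology modulo 2 of the source projective space. Hence the image of $C$ represents the unique non-zero class of $H_{k+1}(\mathbb{RP}^{N-1};\mathbb F_2)$, and $\Phi(uu^*)$ is the same for every $(k+1)$-configuration $\hat V$ indexed by $I$.

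Take $I=\{1,\dots,N\}$ and $\hat v_p=(-1)^p(1,p,\dots,p^{k+1})$. At every vertex of this configuration the non-zero signs alternate, so $|P|=|M|=r$. Each $B$ occurs once in $C$. With $\beta_p=\omega_p\theta(t_p)$ we obtain
$$\Phi(uu^*)=\sum_{|L|=2r}\Delta(I\setminus L)\,\theta^L=\Delta(I)\sum_{|L|=2r}\Delta(L)\,\beta^L .$$

The last sum is the sum of the maximal minors of the matrix $(\beta_pt_p^i)$, where $0\le i<2r$ and $p\in I$. By de Bruijn's formula (5), such a sum is the Pfaffian of the matrix whose $(i,i')$ entry is the sum of the $2\times2$ minors in rows $i,i'$. Here that entry is
$$\sigma_i\sigma_{i'}+\sum_p\beta_p^2t_p^{i+i'},\qquad\text{where }\ \sigma_i=\sum_p\beta_pt_p^i .$$
By Lagrange's identity $\sigma_i=0$ for $i<2r$, since $k+i\le N-2$. When $i+i'$ is even the remaining sum is $\sigma_{(i+i')/2}^2$, which is also zero. The Pfaffian therefore reduces to
$$\det\Big(\sum_p\beta_p^2\,t_p^{2i+2i'+1}\Big)_{0\le i,i'<r}=\sum_{|A|=r}t^A(\beta^A)^2\Delta(A)^4,$$
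by the Cauchy–Binet formula. Since $\theta^A=u(\pi_A,\pi_A)$, this is (E). ∎

Let $\mathcal K_j$ be the space of forms $u$ of bidegree $(j,k-j)$ such that $\Phi(uu_1^*)=0$ for all $u_1$ of the same bidegree. Lemma 3 controls these forms only on the diagonal $x=\eta$. The next lemma shows that this forces $\mathcal K_j$ to be small when $e_r(V)$ is small.

**Lemma 4.** $\dim\mathcal K_j\le k\binom kj^2e_r(V)$.

*Proof.* Let $Q$ be the space of polynomials in $z_1,\dots,z_j,w_1,\dots,w_{k-j}$ that have degree at most $r$ in each variable and are symmetric in the $z$'s and in the $w$'s separately. This space of symmetric tensors is dual to the space of forms of bidegree $(j,k-j)$. Evaluation at $(x,\eta)$ corresponds to the element $\prod x(z_i)\prod\eta(w_i)$ of $Q$.

Take a second, primed, set of variables, and put
$$f(z)=\prod(z+z_i)\prod(z+w_i'),\qquad g(z)=\prod(z+w_i)\prod(z+z_i').$$
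Both are monic of degree $k$. The bilinear form $\Phi(uu_1^*)$ is represented by
$$T=\sum_{(B,P,M)\in C,\ |M|=r}\Delta(B)\,f^Pg^M\ \in\ Q\otimes Q.$$
Let $U\subseteq Q$ be the span of the coefficients of $T$, regarded as a polynomial in the primed variables. Then $U$ is the annihilator of $\mathcal K_j$.

By Lemma 3, $U$ contains every product $\prod x(z_i)\prod x(w_i)$. So $U$ contains the space $\Lambda$ of those members of $Q$ that are symmetric in all $k$ variables. Its dimension is $\binom{r+k}{k}$.

We next show that $U$ is nearly closed under multiplication by a certain rational function. Define a $k$-cochain by
$$c(Z,P,M)=\det\big(g(t_p),\,t_p,\,t_p^2,\dots,t_p^{k-1}\big)_{p\in Z}\;f^Pg^M\quad\text{if }|M|=r,$$
and by 0 otherwise. On a $(k+1)$-face $(B,P,M)$ with $|M|=r$ its coboundary is
$$\det\big(f(t_p),\,g(t_p),\,t_p,\dots,t_p^{k-1}\big)_{p\in B}\;f^Pg^M=\big(f(0)+g(0)\big)\Delta(B)\,f^Pg^M .$$
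When $|M|=r-1$ the corresponding determinant contains $g$ twice and vanishes. On all other faces the coboundary is zero.

Put $h_1=\prod z_i$ and $h_2=\prod w_i$, so that $f(0)=h_1h_2'$ and $g(0)=h_2h_1'$. Then (B) gives
$$(h_1h_2'+h_2h_1')\,T=c([V]).$$
Expand each determinant on the right along its $g$ entries. This writes $c([V])$ as a sum of $k\,e_r(V)$ terms, each a polynomial in the unprimed variables times a polynomial in the primed ones. Comparing coefficients of primed monomials gives
$$h_1U\subseteq h_2U+U_0,\qquad\dim U_0\le k\,e_r(V).$$

Let $\rho=h_1/h_2$. The elements $s\in U$ with $\rho s\in U$ thus form a subspace of codimension at most $k\,e_r(V)$. By induction, those with $\rho s,\dots,\rho^is\in U$ form a subspace of codimension at most $ik\,e_r(V)$.

Put $n=\binom kj$. There is then a subspace $\Lambda_0\subseteq\Lambda$, of codimension at most $nk\,e_r(V)$, such that
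$$\Lambda_0+\rho\Lambda_0+\dots+\rho^{n-1}\Lambda_0\subseteq U .$$
This sum is direct. Indeed $\rho$ has $n$ distinct conjugates under permutations of the $k$ variables, so it has degree $n$ over the field of symmetric rational functions. Hence
$$\dim U\ge n\binom{r+k}{k}-n^2k\,e_r(V).$$
Finally,
$$n\binom{r+k}{k}=\frac{(r+1)\cdots(r+k)}{j!\,(k-j)!}\ \ge\ \binom{r+j}{j}\binom{r+k-j}{k-j}=\dim Q .$$
Since $\dim\mathcal K_j=\dim Q-\dim U$, the lemma follows. ∎

*Proof of* (c). Let $G\ne0$ be a form of degree $k$ vanishing at $s_v$ for every high vertex $v$. Let $u$, of bidegree $(j,k-j)$, be its part of lowest degree in $x$. For any $u_1$ of that bidegree, Lemma 2 applies to $F=Gu_1^*$ and gives $\Phi(uu_1^*)=0$. Thus $u\in\mathcal K_j$. Filtering by the lowest degree in $x$, we get
$$\kappa_r(V)\le\sum_{j=0}^k\dim\mathcal K_j\le k\binom{2k}{k}e_r(V)\le k4^ke_r(V).\qquad∎$$

This completes the proof of the Proposition, and with it that of Theorem 1.

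**6.** We turn to Question (ii). Let $\Gamma=\Gamma_k(N)$ be the configuration of $N$ distinct points on the moment curve.

**Theorem 2.** *For each $k\ge1$ there is a constant $C_k$ such that every $k$-configuration $V$ of $N\ge k+2$ vectors satisfies*
$$e_{\le r}(V)\le\Big(1+\frac{C_k}{N}\Big)\,e_{\le r}(\Gamma)\qquad\Big(0\le r\le\frac{N-k-1}{2}\Big),$$
$$a_{\le r}(V)\le\Big(1+\frac{C_k}{r}\Big)\,a_{\le r}(\Gamma)\qquad\Big(1\le r<\frac N2\Big).$$
*In particular, fix $k$ and $0<\alpha<\frac12$. Over all sets of $N$ points in general position in $E_k$, the greatest proportion of the $\nu_k(N)$ partitions having a part of at most $\alpha N$ points tends to $H_k(\alpha)$ as $N\to\infty$.*

*Proof.* Implied constants depend only on $k$, and we may suppose $N$ large.

*The moment curve.* The $k$ zeros of a vertex of $\Gamma$ leave $k+1$ possibly empty runs of alternating sign. So
$$e_i(\Gamma)=\binom{i+m}{m}\binom{N-k-i+m'}{m'}+\binom{i+m'}{m'}\binom{N-k-i+m}{m}.\tag{F}$$
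The cells of $\Gamma$ are the sign sequences with at most $k$ changes. For $1\le i<N$, the number of level $i$ with exactly $k$ changes is
$$\binom{i-1}{m}\binom{N-i-1}{m'}+\binom{i-1}{m'}\binom{N-i-1}{m}.\tag{G}$$

Put $\Psi(r)=N^kH_k(r/N)/k!$. For $1\le r\le N/2$ this is of order $r^{m+1}N^{m'}$, and a bounded change of $r$ alters it by $O(r^mN^{m'})$. By comparison with the integral in (A), the sums of (F) and of (G) over $i\le r$ both equal $\Psi(r)+O(r^mN^{m'})$. For $r>m$ both sums are also at least a constant multiple of $\Psi(r)$.

*Vertices.* Suppose $r+k<N/2$. Let $\mu$ spread mass $1/N$ uniformly over a small ball about each $v_p$. Consider a vertex $(Z,P,M)$ of level at most $r$. With probability $k!/N^k$ the $k$ sample vectors lie one in each ball of $Z$, and then $W\le(r+k)/N$. Different vertices of level at most $r$ have different sets $Z$. So Theorem 1 gives
$$e_{\le r}(V)\le\Psi(r+k).\tag{H}$$
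When $r+k\ge N/2$ and $r\le(N-k-1)/2$, we use instead $e_{\le r}(V)\le\binom Nk\le\Psi(N/2)$. These bounds prove the first inequality for $r\ge N/(2k+2)-k$.

For smaller $r$, suppose first that $k$ is odd. Some open half-space contains at least $N/2$ of the vectors. The centre-point theorem (6) says that any $n$ points of $E_k$ admit a point such that every closed half-space containing it contains at least $n/(k+1)$ of them. It gives a vector $o$ such that $\xi(o)\le0$ implies $\xi(v_p)\le0$ for at least $N/(2k+2)$ indices. After a small generic displacement of $o$, exactly $\binom Nk$ vertices have $\xi(o)<0$, and all of them are high.

Normalize these vertices by $\xi(o)=-1$ and order them by a generic linear function $\psi$. For the vertex $v=(Z,P,M)$ with functional $\xi_v$, write
$$\psi(\xi)-\psi(\xi_v)=\sum_{p\in Z}b_p\,\xi(v_p)\qquad(\xi(o)=-1).$$
The form $\prod_{b_p>0}X_p\prod_{b_p\le0}Y_p$ has degree $k$. It is non-zero at $s_v$ by Lemma 1, and it vanishes at the point of every later vertex. So these $\binom Nk$ points impose independent conditions on forms of degree $k$, and $\kappa_r(V)=0$.

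The sum in (a) counts the monomials of degree $2m+1$ in $N-k+1$ ordered variables whose middle factor is among the first $r+1$ variables. Sorting them by their middle factor and using (F) shows that twice this sum is $e_{\le r}(\Gamma)$. This finishes the first inequality for odd $k$.

For even $k$ the first inequality follows from the odd case. Indeed
$$k\,e_{\le r}(V)=\sum_pe_{\le r}(V/p),$$
while (F) gives $k\,e_{\le r}(\Gamma_k(N))=N\,e_{\le r}(\Gamma_{k-1}(N-1))$.

*Cells.* For $r\le m$ there is nothing to prove, since every set of at most $m$ points of $\Gamma$ can be cut off. For $r+k\ge N/2$ it is enough that $a_{\le r}(V)\le\nu_k(N)=(1+O(1/N))\Psi(r)$.

In the remaining range take a generic vector $o$, and let $V'$ be the $(k-1)$-configuration obtained by factoring it out. The cells of $V$ that meet $\xi(o)=0$ are the cells of $V'$.

Every other cell meets one of the hyperplanes $\xi(o)=\pm1$ in a polytope. Assign to it the vertex of that polytope minimizing a fixed generic linear function. No vertex is assigned twice, and the level of the vertex does not exceed that of the cell. Hence
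$$a_{\le r}(V)\le e_{\le r}(V)+a_{\le r}(V').$$
Iterate this. By (H), the term from dimension $i<k$ is $O(r^{\lceil i/2\rceil}N^{\lfloor i/2\rfloor})=O(\Psi(r)/r)$, the term from dimension 0 being at most 2. So $a_{\le r}(V)\le(1+O(1/r))\Psi(r)$. Comparison with (G) gives the second inequality.

The last assertion follows because $\nu_k(N)\sim N^k/k!$. ∎

**7.** When a clustering criterion forces two clusters to have disjoint convex hulls, the candidates are the $\nu_k(N)$ hyperplane partitions. Theorem 2 gives the asymptotically exact worst-case share of the candidates in which one cluster is small. It assumes nothing about the data beyond general position.

For example, take a cluster of at most a quarter of the individuals. The worst-case limiting share is $1/2$ in dimensions 1 and 2, $5/16$ in dimensions 3 and 4, and just under $1/10$ in dimensions 9 and 10. The moment curve is extremal at all thresholds at once. It therefore also maximizes, in the limit, the average of every bounded non-increasing function of the proportion in the smaller cluster.

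We have not removed the factors $1+C_k/N$ and $1+C_k/r$, so the exact finite conjecture is not proved here. For vertices it would follow from the Proposition if the spaces $\mathcal K_j$ of §5 were always zero. Lemma 4 gives only an upper bound for their dimensions.

**8.** The case $r=0$ of the conjecture for vertices is McMullen's Upper Bound Theorem (7). Peck (8) and Alon and Győri (9) settled the plane, and Welzl (4) settled point sets in $E_3$. Linhart (3) treated arrangements of affine half-spaces up to dimension four. Streltsova and Wagner (10) proved the case $N=k+4$.

For general $k$, $N$ and $r$, Clarkson and Shor (11) found the order of magnitude. The closest earlier result that we know is Wagner's (12), which gives the conjectured number of vertices up to a factor 2 for affine half-spaces and a factor 4 for the configurations considered here. Theorem 2 replaces the factor 4 by $1+O(1/N)$ in each fixed dimension. The passage between point sets and distributions follows Wagner and Welzl (13). The number of partitions of a single type $(r,N-r)$ is the separate $k$-set problem; see (14) for recent bounds.

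Several devices in the proof come from elsewhere. Lemma 3 combines van Kampen's parity argument with anisotropy in characteristic two. Papadakis and Petrotou (15) introduced the latter for simplicial spheres, following Adiprasito's use of pairings (16). The proof of (b) is an instance of the Horace method (17), and Lemma 4 uses the idea of displacement rank (18). The triangular argument in §6 is of the kind used in (12). Counting intersections by a totally isotropic space of polynomials with Vandermonde weights is an idea that we recall from recent work on Hill's crossing-number conjecture. We cannot give a checked reference for it, and no result of that work is used.
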